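# A dimension threshold for cross-validated partial likelihood in Cox's model with time-dependent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle results for penalized Cox regression usually assume a deterministic regularization parameter. In practice it is often chosen by the cross-validated partial likelihood of Verweij and van Houwelingen. We show that the oracle results cannot in general be extended to this choice. The example is a correctly specified Cox model with a fixed number of important covariates and $p$ irrelevant Gaussian covariates, redrawn $M\gg n\log n\log p$ times during the study. For a fixed number of folds, and a fixed finite grid of multiples of a critical penalty level extending suitably on both sides of it, we find the limiting cross-validation curve of the LASSO.

If $p=n^\gamma$ with $\gamma>1$, the cross-validated LASSO is consistent for $\gamma$ below an explicit threshold. Above the threshold its squared error tends to $1/(\gamma-1)$. If $\log p\asymp n^\alpha$ with $0<\alpha<1/2$, it retains at least of order $n\log n$ variables and converges at the exact rate $1/\log n$. So does a localized SCAD estimator under a convexity condition. Conversely, a model-free inequality implies that, in the same model, the selected LASSO training fits are consistent when $M=o(n/\log n)$ and the grid reaches high enough.

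## 1. Introduction

Penalized partial likelihood is the standard tool for sparse estimation with censored data [Tibshirani (1997), Fan and Li (2002)]. Bradic, Fan and Jiang (2011) studied it with time-dependent covariates and nonpolynomial (NP) dimensionality. Their strong oracle theorems for LASSO and SCAD assert that the estimator coincides, with probability tending to one, with the fit that knows the important variables. Huang et al. (2013) obtained oracle inequalities for the LASSO with bounded time-dependent covariates. Both papers take the regularization parameter to be deterministic.

The natural improvement is to let the data choose this parameter. The usual criterion is that of Verweij and van Houwelingen (1993). It is the default in several packages, including glmnet [see Dai and Breheny (2019)], and is used for time-dependent covariates by Cygu, Dushoff and Bolker (2021). Bradic, Fan and Jiang (2011, Section 5.2) report that it favors very large models, and they replace it by a variant restricted to fewer than $n$ variables. Dai and Breheny (2019), by contrast, find it conservative in simulations with fixed covariates.

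In linear regression, tuning for prediction generally fails to select the true model [Leng, Lin and Wahba (2006)]. Nevertheless the cross-validated LASSO is risk consistent and nearly rate optimal [Homrighausen and McDonald (2013), Chetverikov, Liao and Chernozhukov (2021)]. One would expect the same in Cox's model.

We show that even consistency can fail. The criterion reuses the training subjects in its risk sets, and this rewards a fit that inflates the risk of each training subject at its own failure time. In the model described below, with frequently updated covariates and $K$ folds, consider the LASSO at $a<1$ times a critical penalty level. Its score exceeds that of the true parameter by

$$
(K-1)\log\frac{K}{K-1+a}-\frac{\log n}{2\log(p/n)}+o_P(1)
$$

per observed failure. The second term is its actual loss in prediction, and the first is spurious. Their balance gives a sharp threshold in $p$. We know of no earlier example in which this criterion produces an inconsistent estimator in a correctly specified model.

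The proof requires the exact error of an undersmoothed Cox LASSO. The closest result we know is the risk $\sigma^2/\log(p/n)$ of minimum $L_1$-norm interpolation in linear regression [Wang, Donhauser and Yang (2021)]. Our argument is different: we construct nearly matching primal and dual solutions.

### 1.1. Model setup

Subject $i$ has survival time $T_i$, censoring time $C_i\in(0,1]$ and covariate process $X_i(t)=(S_i,Q_i(t))\in\mathbb R^{s+p}$. We observe the covariates, $Z_i=\min(T_i,C_i)$ and $\delta_i=1\{T_i\le C_i\}$.

**Condition 1.** The triples $(S_i,T_i,C_i)$ are i.i.d., with a law that does not depend on $n$. The vector $S_i$ is bounded. Given $S_i$, the time $T_i$ is independent of $C_i$ and has hazard $\lambda_0(t)\exp(\theta^{*T}S_i)$, with $\lambda_0$ bounded. All coordinates of $\theta^*$ are nonzero, $P(Z_i=1)>0$, and the partial likelihood information per subject, $\Sigma$, is positive definite.

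We append irrelevant covariates to this classical model. Divide $(0,1]$ into the cells $((c-1)/M,c/M]$, $c=1,\dots,M$.

**Condition 2.** On cell $c$, $Q_i(t)=g_{ic}$. The $g_{ic}$ are i.i.d. $N(0,I_p)$ and independent of the triples. Moreover $p>n$, $\log p=O(n^\alpha)$ for some $\alpha<1/2$, and, with $L=\log(p/n)$,

$$
\rho_n=\frac{\log n}{L}\to\rho\in[0,\infty).
$$

Thus Cox's model holds with parameter $\beta=(\theta,b)$ and true value $\beta^*=(\theta^*,0)$. If $p=n^\gamma$, then $\rho=1/(\gamma-1)$, while NP-dimensionality corresponds to $\rho=0$. In all cases $L\asymp\log p$. The range $\alpha<1/2$ is that of the LASSO theorem of Bradic, Fan and Jiang (2011).

### 1.2. Cross-validated partial likelihood

Let $t_1<t_2<\cdots$ be the observed failure times. Write $(j)$ for the subject failing at $t_j$, $\mathcal R_j$ for the risk set and $c(j)$ for the cell of $t_j$. For a set $A$ of subjects put

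$$
W_{Aj}(\beta)=\sum_{i\in\mathcal R_j\cap A}e^{\beta^TX_i(t_j)},\qquad
\ell_A(\beta)=\sum_{j:(j)\in A}\{\beta^TX_{(j)}(t_j)-\log W_{Aj}(\beta)\}.
$$

For the whole sample we write $\ell$. The LASSO estimator $\hat\beta_A(\lambda)$ maximizes $\ell_A(\beta)-|A|\lambda\|\beta\|_1$. Among several maximizers we take the one of least Euclidean norm.

Fix $K\ge2$. Split the subjects, independently of the data, into folds $B_1,\dots,B_K$ of size $n/K$, with complements $A_1,\dots,A_K$. The criterion of Verweij and van Houwelingen is

$$
\operatorname{CV}(\lambda)=\sum_{k=1}^K\{\ell(\hat\beta_{A_k}(\lambda))-\ell_{A_k}(\hat\beta_{A_k}(\lambda))\}.
$$

Let $d=P(\delta_i=1)$ and $\lambda_n=(2dL/|A_1|)^{1/2}$. For a fixed finite set $\mathcal A\subset(0,\infty)$, let $\hat a$ maximize $\operatorname{CV}(a\lambda_n)$ over $\mathcal A$. The cross-validated estimator $\hat\beta^{\rm cv}$ is the fit to the whole sample at $\hat a\lambda_n$.

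### 1.3. Notation and classical facts

The Euclidean norm is $\|\cdot\|$, and $\mathcal D$ denotes the triples of Condition 1. Positive constants $c,C$ do not depend on $n$, and "w.h.p." means with probability tending to one. Throughout, $A$ is a fold, the complement of a fold or the whole sample. It has $m$ subjects and $N_A$ failures.

Under Condition 1 the following fixed-dimensional facts are standard [Andersen and Gill (1982)]. All limits are in probability.

**(F1)** $N_A/m\to d$. Also $m^{-1}\sum_{i\in A}1\{Z_i\ge t\}e^{\theta^TS_i}$ converges to its mean, uniformly over $t\le1$ and compact sets of $\theta$. The mean is bounded away from zero there. In particular, w.h.p. $|\mathcal R_j\cap A|\ge cn$ for all $j$.

**(F2)** $\nabla_\theta\ell_A(\beta^*)=O_P(\sqrt n)$ and $-m^{-1}\nabla_\theta^2\ell_A(\beta^*)\to\Sigma$. On any compact set, w.h.p. the eigenvalues of $-\nabla^2_\theta\ell_A(\theta,0)$ lie in $[cn,Cn]$. The third derivatives are $O(n)$.

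**(F3)** Let $E_j$ be the mean of $S_i$ over $\mathcal R_j\cap A$ with weights proportional to $e^{\theta^{*T}S_i}$, and let $e_j=S_{(j)}-E_j$. With sums over the failures in $A$, we have $m^{-1}\sum e_je_j^T\to\Sigma$, and $\sum v_je_j=O_P(\sqrt n)$ for bounded predictable $v_j$.

Section 2 identifies the penalized estimator through a dual problem, and Section 3 gives deviation bounds. The main results are in Section 4. Section 5 shows that frequent updating is needed for the inconsistency.

## 2. Identification

For fixed $a>0$ write

$$
\lambda=a(2dL/m)^{1/2},\qquad \mu=m\lambda,\qquad \hat\beta=(\hat\theta,\hat b)=\hat\beta_A(\lambda). \tag{1}
$$

We first check, by the usual verification of the optimality conditions, that a deterministic penalty works in this model.

**Theorem 2.1 (Strong oracle).** *Under Conditions 1 and 2 there is a constant $a_1$ such that, for each $a\ge a_1$ and every sequence $M$, w.h.p. $\hat b=0$, and $\|\hat\theta-\theta^*\|^2=O_P(\log p/n)$.*

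*Proof.* Let $\bar\theta$ maximize $\ell_A(\theta,0)-\mu\|\theta\|_1$. By (F2) and concavity, $\|\bar\theta-\theta^*\|=O_P(\lambda)$.

The gradient of $\ell_A$ in $b$ at $(\bar\theta,0)$ has the form $\sum_{i,c}r_{ic}g_{ic}$, with coefficients determined by $\mathcal D$. By (F1), each subject has weight at most $C/n$ in each risk set, so $\sum_c|r_{ic}|\le C$. Given $\mathcal D$, the gradient is therefore $N(0,\sigma^2I_p)$ with $\sigma^2\le Cn$. Its maximum norm is w.h.p. at most $C(n\log p)^{1/2}$, which is less than $\mu$ for large $a$. By concavity, every maximizer then has $b=0$. ∎

The behavior for small $a$ depends on how often the covariates change.

**Condition 3.** $M/(n\log n\log p)\to\infty$.

Assume Conditions 1–3 for the rest of this section. Let $k_c$ be the number of failures in cell $c$ in the whole sample, and call a failure *isolated* if it is alone in its cell. Failure times have a bounded subdensity, so $E\sum_ck_c(k_c-1)\le Cn^2/M$. Hence

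$$
D:=\sum_{c:k_c\ge2}k_c^2=o_P\Big(\frac{n}{\log n\log p}\Big). \tag{2}
$$

At most $D$ failures are not isolated. Let $J$ index the isolated failures in $A$, and put $N=|J|$. Then $N/m\to d$.

Let $\Theta$ be the closed ball about $\theta^*$ of radius $\min_k|\theta^*_k|/2$. The function $\|\theta\|_1$ is linear on $\Theta$. For $j\in J$, put $x_j=g_{(j),c(j)}$ and $\mathcal R'_j=(\mathcal R_j\cap A)\setminus\{(j)\}$. Let $w_{ji}(\theta)$ be the probability weights on $\mathcal R_j'$ proportional to $e^{\theta^TS_i}$, and define

$$
h_j(\theta)=\log\sum_{i\in\mathcal R'_j}e^{\theta^T(S_i-S_{(j)})},\qquad
\psi_j(\beta)=\log\sum_{i\in\mathcal R'_j}w_{ji}(\theta)e^{b^Tg_{i,c(j)}}-\frac{\|b\|^2}2 .
$$

By (F1), w.h.p. and uniformly in $i$, $j$ and $\theta\in\Theta$,

$$
w_{ji}(\theta)\le C/n,\qquad |h_j(\theta)-\log n|\le C. \tag{3}
$$

The $j$th term of $-\ell_A(\beta)$ is $\phi(y_j)$, where $\phi(y)=\log(1+e^y)$ and

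$$
y_j(\beta)=h_j(\theta)+\|b\|^2/2-b^Tx_j+\psi_j(\beta).
$$

The number $\pi_j(\beta)=\phi'(y_j)$ is the share of $W_{Aj}$ carried by the subjects who do not fail at $t_j$.

Let $H$ be the binary entropy and $\operatorname{kl}$ the Bernoulli Kullback–Leibler divergence. Then $\phi(y)=H(v)+vy+\operatorname{kl}(v,\phi'(y))$ for every $v\in[0,1]$. Given weights $u\in[0,1]^J$, put $U=\sum u_j$ and $\zeta=\sum u_jx_j$. The objective $F(\beta)=-\ell_A(\beta)+\mu\|\beta\|_1$ can be written as

$$
F(\beta)=\sum_JH(u_j)+F_1(\theta)+F_2(b)+\sum_Ju_j\psi_j(\beta)+\sum_J\operatorname{kl}(u_j,\pi_j(\beta))+F_3(\beta). \tag{4}
$$

Here $F_3\ge0$ collects the failures that are not isolated, and

$$
F_1(\theta)=\sum_Ju_jh_j(\theta)+\mu\|\theta\|_1,\qquad
F_2(b)=\frac U2\|b\|^2-\zeta^Tb+\mu\|b\|_1 .
$$

For $U>0$, the minimizer $b^\circ$ of $F_2$ is given by soft thresholding:

$$
b^\circ_k=\operatorname{sgn}(\zeta_k)(|\zeta_k|-\mu)_+/U.
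$$

We choose $u$ as a function of $\mathcal D$ alone, so that $\zeta$ is conditionally $N(0,\|u\|^2I_p)$. For a standard normal $\xi$, let $\chi_0(z)=P(|\xi|>z)$ and $\chi_k(z)=E(|\xi|-z)_+^k$ for $k\ge1$. As $z\to\infty$, we have $\chi_k(z)\sim k!\,z^{-k}\chi_0(z)$. Put

$$
z=\frac{\mu}{\|u\|},\qquad \kappa=\frac{p\chi_0(z)}U,\qquad r^2=\frac{p\|u\|^2\chi_2(z)}{U^2}.
$$

**Lemma 2.1.** *Let $a<1$. W.h.p. there are $u\in(0,1)^J$ and $\theta^\circ$, both functions of $\mathcal D$, such that $\theta^\circ$ minimizes $F_1$ over $\Theta$ and*

$$
\operatorname{logit}u_j+\kappa u_j=h_j(\theta^\circ)+r^2/2,\qquad j\in J. \tag{5}
$$

*In probability,*

$$
\max_j|u_j-a|\to0,\quad z^2\sim2L,\quad a\kappa\sim\log n,\quad p\chi_0(z)\sim N\log n,\quad r^2\sim\rho_n, \tag{6}
$$

*and $(\log n)(\theta^\circ-\theta^*)\to-\theta^*$.*

*Proof.* (i) *Existence.* With $g\sim N(0,I_N)$, define

$$
\Gamma(u)=p\,E\sup_{v\in\mathbb R}\{v\,u^Tg-\mu|v|-Uv^2/2\}=\frac{p\,E(|u^Tg|-\mu)_+^2}{2U},\qquad\Gamma(0)=0.
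$$

This function is convex, differentiable away from zero, and at most $pU/2$. Hence $\sum H(u_j)+F_1(\theta)-\Gamma(u)$ is continuous on $[0,1]^J\times\Theta$, concave in $u$ and convex in $\theta$. By the minimax theorem it has a saddle point $(u,\theta^\circ)$.

Since $H$ has infinite slope at both endpoints, $u$ is interior. Gaussian integration by parts gives $\partial_j\Gamma=\kappa u_j-r^2/2$, and (5) follows.

(ii) *Proof of (6).* We may argue along realizations for which (3) holds and $N/m\to d$. Both terms on the left of (5) increase with $u_j$, so for all $j,j'$,

$$
|\operatorname{logit}u_j-\operatorname{logit}u_{j'}|\le C,\qquad\kappa|u_j-u_{j'}|\le C. \tag{7}
$$

In particular $u_j\asymp U/N$. Since $z\ge\mu/\sqrt N\to\infty$,

$$
r^2\sim 2\kappa\|u\|^2/(Uz^2)=o(\kappa u_j). \tag{8}
$$

Let $v=\|u\|/\sqrt N$, so that $z^2\sim2La^2/v^2$. Uniformly in $j$,

$$
\operatorname{logit}u_j+(1+o(1))\kappa u_j=\log n+O(1),\qquad
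\kappa u_j\asymp\frac{p\chi_0(z)}N=e^{L\{1-(1+o(1))a^2/v^2\}}.
$$

Suppose that $v\le a-\epsilon$ along a subsequence. Then $\kappa u_j\to0$, so all $u_j\to1$, a contradiction. Suppose instead that $v\ge a+\epsilon$. Then $\kappa u_j\ge e^{cL}\gg\log n$, while $\operatorname{logit}u_j\ge-C$ by (7). This is again a contradiction.

Hence $v\to a$. By (7) all the logits are bounded, so $\kappa u_j\sim\log n$ uniformly in $j$. This and (8) give (6).

(iii) *The bias of $\theta^\circ$.* The first two derivatives of $h_j$ differ by $O(1/n)$ from those of the $j$th term of $-\ell_A(\theta,0)$. By (2) and (F2), $F_1$ is $cn$-strongly convex on $\Theta$. Its Hessian is $am\Sigma+o_P(n)$ on shrinking neighborhoods of $\theta^*$.

By (7), the $u_j$ differ from each other by $O(1/\log n)$, and so do their logits. Therefore

$$
\nabla F_1(\theta^*)=-\sum_Ju_je_j+O(\mu)=O_P(n/\log n).
$$

It follows that $\theta^\circ-\theta^*=O_P(1/\log n)$, and w.h.p. $\nabla F_1(\theta^\circ)=0$.

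Put $v_j=\log\{W_{Aj}(\beta^*)/n\}-\theta^{*T}E_j$. This is predictable and w.h.p. bounded, and $h_j(\theta^*)=\log n+v_j-\theta^{*T}e_j+O(1/n)$. Equation (5) now gives, uniformly in $j$,

$$
u_j=c_n+\kappa^{-1}(v_j-\theta^{*T}e_j)+O_P(\log^{-2}n),
$$

where $c_n=O_P(1)$ does not depend on $j$. By (F3) and (2),

$$
\nabla F_1(\theta^*)=\kappa^{-1}m\Sigma\theta^*+o_P(n/\log n).
$$

Hence $\theta^\circ-\theta^*=-\theta^*/(a\kappa)+o_P(1/\log n)$. ∎

## 3. Large deviation results

We first treat coefficients that are independent of the covariates on which they are evaluated.

**Lemma 3.1.** *Fix $R,C,\epsilon>0$ and let $\|b\|\le R$. Consider at most $n$ averages $\sum_iw_ie^{b^Tg_i}$. In each of them the $g_i$ are i.i.d. $N(0,I_p)$ and the $w_i\le C/n$ are deterministic probability weights. With probability tending to one uniformly in $b$ and the weights, all of the averages satisfy*

$$
\Big|\log\sum_iw_ie^{b^Tg_i}-\|b\|^2/2\Big|\le\|b\|\,n^{-1/2+\epsilon}.
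$$

*Proof.* The variable $e^{b^Tg_i-\|b\|^2/2}-1$ is centered, and its $L_k$ norm is at most $C_{k,R}\|b\|$. By the Marcinkiewicz–Zygmund inequality, its weighted average has $L_k$ norm $O(\|b\|n^{-1/2})$ for each $k\ge2$. Apply Markov's inequality with $k>2/\epsilon$ and a union bound. ∎

**Lemma 3.2.** *Assume Conditions 1 and 2, and fix $R,\epsilon>0$. Let $B$ be a fold, and let $\beta$ be independent of its subjects, with $\|\beta-\beta^*\|\le R$. Then w.h.p.*

$$
cn\|\beta-\beta^*\|^2-n^\epsilon\le\ell_B(\beta^*)-\ell_B(\beta)\le Cn\|\beta-\beta^*\|^2+n^\epsilon.
$$

*Proof.* Condition on $\beta$ and $\mathcal D$. By Lemma 3.1,

$$
\ell_B(\theta,b)-\ell_B(\theta,0)=\sum_{j:(j)\in B}b^Tg_{(j),c(j)}-N_B\|b\|^2/2+O_P(\|b\|n^{1/2+\epsilon/3}).
$$

The sum is $N(0,N_B\|b\|^2)$. Expand $\ell_B(\theta,0)$ about $\theta^*$ using (F2). The terms linear in $\|\beta-\beta^*\|$ are absorbed by the quadratic term and $n^\epsilon$. ∎

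For a fitted coefficient we need uniform bounds. Let the $g_i$ be independent standard Gaussian vectors, the $w_i$ real numbers, $f$ a $\sigma$-Lipschitz function and $\mathcal V$ a bounded set. Symmetrization, contraction and Gaussian concentration [Ledoux and Talagrand (1991)] give, with probability at least $1-e^{-x^2/2}$,

$$
\sup_{b\in\mathcal V}\sum_iw_i\{f(b^Tg_i)-Ef(b^Tg_i)\}\le\sigma\|w\|\Big\{2E\sup_{b\in\mathcal V}b^Tg_1+x\sup_{b\in\mathcal V}\|b\|\Big\}. \tag{9}
$$

For constants $R$ and $C_1$, let

$$
\mathcal B=\{b:\|b\|\le R,\ \|b\|_1\le C_1(n/L)^{1/2}\log n\}.
$$

Since $L\asymp\log p$, we have $E\sup_{\mathcal B}b^Tg_1\le C\sqrt n\log n$.

**Theorem 3.1.** *Under Conditions 1–3,*

$$
\sup_{\beta\in\Theta\times\mathcal B}\sum_{j\in J}\{\psi_j(\beta)\}_-=o_P(n\rho_n).
$$

*Proof.* Condition on $\mathcal D$. Each $\psi_j$ is $C$-Lipschitz in $\theta$. We may therefore restrict $\theta$ to a net of mesh $1/n$ and size $O(n^s)$.

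By (3) and a union bound, w.h.p. all the vectors $\sum_iw_{ji}(\theta)g_{i,c(j)}$ have maximum norm at most $C(\log p/n)^{1/2}$. Jensen's inequality then gives $\psi_j\ge-C\log n$ for all $b\in\mathcal B$.

Let $f(x)=\min(e^x,n^\epsilon)$ and

$$
V_j=\sum_iw_{ji}(\theta)\{f(b^Tg_{i,c(j)})-Ef(b^Tg_{i,c(j)})\}.
$$

For large $n$, $Ef(b^Tg_1)\ge e^{\|b\|^2/2}-1/n$ on $\mathcal B$. Hence $e^{\psi_j}\ge1-|V_j|-1/n$. Using this when $|V_j|\le1/4$, and the previous bound otherwise, we get

$$
(\psi_j)_-\le C(|V_j|+1/n)\log n.
$$

For a sign vector $\eta\in\{-1,1\}^J$, apply (9) with weights $\eta_jw_{ji}(\theta)$, $\sigma=n^\epsilon$ and $x=2\sqrt n$. The Gaussian vectors are independent because the cells $c(j)$ are distinct, and $\sum_{j,i}w_{ji}^2\le C$. A union bound over $\eta$ and the net gives, w.h.p.,

$$
\sup\sum_J|V_j|\le Cn^{1/2+\epsilon}\log n.
$$

Since $n\rho_n\ge cn^{1-\alpha}$, it suffices to take $\epsilon<1/2-\alpha$. ∎

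## 4. Loss of the oracle property

We first describe the LASSO on both sides of the critical level.

**Theorem 4.1 (Estimation loss).** *Assume Conditions 1–3, and let $\lambda$ be given by (1).*

*(i) If $a>1$, then $\|\hat\beta-\beta^*\|^2=o_P(\rho_n)$.*

*(ii) If $a<1$, then*

$$
\|\hat b\|^2=(1+o_P(1))\rho_n,\qquad
\hat\theta-\theta^*=-\frac{\theta^*}{\log n}+o_P\Big(\frac1{\log n}+\rho_n^{1/2}\Big),
$$

*and $\|\hat b\|_0\ge(1-o_P(1))\,dm\log n$.*

*In both cases $\hat b\in\mathcal B$ w.h.p. for suitable $R$ and $C_1$, and*

$$
\sum_{j\in J}\big\{|\psi_j(\hat\beta)|+|\pi_j(\hat\beta)-\min(a,1)|\big\}=o_P(n). \tag{10}
$$

For $a<1$, (10) says that the failing subject typically carries a fraction $1-a$ of the fitted risk of its entire risk set.

*Proof.* For $a<1$, take $u$ and $\theta^\circ$ from Lemma 2.1. For $a>1$, take $u_j\equiv1$ and let $\theta^\circ$ minimize $F_1$ over $\Theta$. Put $\beta^\circ=(\theta^\circ,b^\circ)$ and

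$$
F_0=\sum_JH(u_j)+F_1(\theta^\circ)+F_2(b^\circ).
$$

By (3) and $F_2(b^\circ)\le0$, w.h.p. $F_0\le Cn\log n$. In the first three steps we find $\tilde\beta=(\theta^\circ,\tilde b)$ such that

$$
\|\tilde b-b^\circ\|^2=o_P(\rho_n),\qquad F(\tilde\beta)\le F_0+o_P(n\rho_n). \tag{11}
$$

*Step 1: the case $a>1$.* Here $z^2\sim2a^2L$, so

$$
E(\|b^\circ\|^2\mid\mathcal D)=p\chi_2(z)/N=o_P(1/L).
$$

Strong convexity of $F_1$ and (F2) give

$$
\|\theta^\circ-\theta^*\|^2=O_P(L/n+D^2/n^2)=o_P(\rho_n).
$$

Take $\tilde b=0$. Then $\psi_j(\tilde\beta)=0$, $\operatorname{kl}(1,\pi_j)=O(1/n)$ and $F_3(\tilde\beta)\le CD\log n$. Also $F_2(0)-F_2(b^\circ)=N\|b^\circ\|^2/2$. Thus (4) and (2) give (11).

*Step 2: a trial vector for $a<1$.* Given $\mathcal D$, the variables $\xi_k=\zeta_k/\|u\|$ are i.i.d. standard normal. The sums $\|b^\circ\|^2$ and $\zeta^Tb^\circ$ have conditional means $r^2$ and $\kappa\|u\|^2$. By the asymptotics of $\chi_k$, the ratio of variance to squared mean is $O(1/\{p\chi_0(z)\})$ for each. Hence, in probability,

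$$
\|b^\circ\|^2\sim r^2\sim\rho_n,\qquad\zeta^Tb^\circ\sim\kappa\|u\|^2. \tag{12}
$$

For fixed $y>0$, let $\mathcal T_y=\{k:|\xi_k|>z+y/z\}$. Its size is binomial, and (6) gives

$$
|\mathcal T_y|=(e^{-y}+o_P(1))N\log n,\qquad
\min_{k\in\mathcal T_y}|b_k^\circ|\ge cy(nL)^{-1/2}\quad\text{w.h.p.} \tag{13}
$$

We adjust $b^\circ$ so that $x_j^T\tilde b=\kappa u_j$ holds exactly. The adjustment is spread evenly over $\mathcal T=\mathcal T_1$, as in a Kashin representation [see Lyubarskii and Vershynin (2010)].

Let $\mathbf X$ have rows $x_j^T$, and let the columns of $\mathbf O$ be an orthonormal basis of $u^\perp$. Then

$$
\mathbf X=u\zeta^T/\|u\|^2+\mathbf O\mathbf G,
$$

where, given $\mathcal D$, $\mathbf G$ is a standard Gaussian $(N-1)\times p$ matrix independent of $\zeta$. In particular, $\|\mathbf Gb^\circ\|=O_P((n\rho_n)^{1/2})$.

Apply (9) to the columns of $\mathbf G$ in $\mathcal T$, with $f=|\cdot|$, $w_i=-1$, $x=\sqrt N$ and $\mathcal V$ the unit sphere. W.h.p.,

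$$
\inf_{\|v\|=1}\|\mathbf G_{\mathcal T}^Tv\|_1\ge(2/\pi)^{1/2}|\mathcal T|-3(N|\mathcal T|)^{1/2}\ge|\mathcal T|/2.
$$

The map $v\mapsto\|\mathbf G_{\mathcal T}^Tv\|_1$ is the support function of $\mathbf G_{\mathcal T}[-1,1]^{\mathcal T}$. This set therefore contains the centered ball of radius $|\mathcal T|/2$. So there is a vector $\Delta$, supported on $\mathcal T$, with

$$
\mathbf G(b^\circ+\Delta)=0,\qquad
\|\Delta\|_\infty\le\frac{2\|\mathbf Gb^\circ\|}{|\mathcal T|}=O_P\{(nL\log n)^{-1/2}\}.
$$

By (13), $b_k^\circ+\Delta_k=(1+o_P(1))b_k^\circ$ uniformly in $k$. Let $\tilde b$ be the multiple of $b^\circ+\Delta$ with $\zeta^T\tilde b=\kappa\|u\|^2$. All the products $\zeta_kb_k^\circ$ are nonnegative, so by (12) the multiplier tends to one. We obtain

$$
\mathbf X\tilde b=\kappa u,\qquad\tilde b_k=(1+o_P(1))b_k^\circ\ \text{ uniformly in }k. \tag{14}
$$

*Step 3: the value at the trial vector.* By (14), w.h.p. $\tilde b$ and $b^\circ$ have the same support and signs. Hence

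$$
F_2(\tilde b)-F_2(b^\circ)=U\|\tilde b-b^\circ\|^2/2=o_P(n\rho_n).
$$

The vector $\tilde\beta$ depends only on $\mathcal D$ and $\mathbf X$. Lemma 3.1, with $\epsilon<1/2-\alpha$, therefore gives $\max_j|\psi_j(\tilde\beta)|=o_P(\rho_n)$. By (5) and (14), uniformly in $j$,

$$
y_j(\tilde\beta)-\operatorname{logit}u_j=(\|\tilde b\|^2-r^2)/2+\psi_j(\tilde\beta)=o_P(\rho_n).
$$

Since $\phi''\le1/4$, each divergence in (4) is at most one eighth of the square of this quantity.

Finally, $\tilde b$ is conditionally independent of the at most $n^2$ vectors $g_{ic}$ with $k_c\ge2$. Thus $F_3(\tilde\beta)=O_P(D\log n)=o_P(n\rho_n)$. This proves (11).

*Step 4: localization.* Let

$$
R^2=\rho+1,\qquad\mathcal C=\Theta\times\{\|b\|\le R\},\qquad\mathcal L=\{\beta:F(\beta)\le F(\tilde\beta)\}.
$$

Because $\ell_A\le0$, every point of $\mathcal L$ has $\mu\|b\|_1\le Cn\log n$. So $\mathcal L\cap\mathcal C\subset\Theta\times\mathcal B$ for a suitable $C_1$.

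Both $F_1$ on $\Theta$ and $F_2$ are $cn$-strongly convex, and the $u_j$ are bounded away from zero. Combine (4), (11), Theorem 3.1 and Pinsker's inequality to get

$$
\sup_{\beta\in\mathcal L\cap\mathcal C}\Big\{n\|\beta-\beta^\circ\|^2+\sum_J|\psi_j(\beta)|+\sum_J(\pi_j(\beta)-u_j)^2\Big\}=o_P(n\rho_n). \tag{15}
$$

The point $\beta^\circ$ stays at a positive distance from the boundary of $\mathcal C$. Hence w.h.p. $\mathcal L$ does not meet that boundary. It is convex and contains $\tilde\beta\in\mathcal C$, so $\mathcal L\subset\mathcal C$.

Thus (15) applies to $\hat\beta$. With Step 1, Lemma 2.1 and (12), it gives all the assertions except the bound on $\|\hat b\|_0$.

By (13), each $k\in\mathcal T_y$ with $\hat b_k=0$ contributes at least $cy^2/(nL)$ to $\|\hat b-b^\circ\|^2$, which is $o_P(\log n/L)$. There are therefore $o_P(n\log n)$ such indices. Letting $y\downarrow0$ completes the proof. ∎

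Let $\operatorname{CV}^*=\sum_k\{\ell(\beta^*)-\ell_{A_k}(\beta^*)\}$ be the score of the true parameter, and define

$$
\Lambda_K(a)=(K-1)\log\frac K{K-1+a}.
$$

**Theorem 4.2 (Limit of the criterion).** *Under Conditions 1–3, for fixed $a>0$,*

$$
\frac{\operatorname{CV}(a\lambda_n)-\operatorname{CV}^*}{dn}\ \xrightarrow{P}\
\begin{cases}\Lambda_K(a)-\rho/2,&a<1,\\0,&a>1.\end{cases}
$$

*Proof.* Fix a fold $B$ with complement $A$. Let $\hat\beta=\hat\beta_A(a\lambda_n)$ and $\bar a=\min(a,1)$. We compare the values at $\hat\beta$ and $\beta^*$ of

$$
\ell-\ell_A=\sum_{j:(j)\in B}\{\beta^TX_{(j)}(t_j)-\log(W_{Aj}+W_{Bj})\}-\sum_{j:(j)\in A}\log\Big(1+\frac{W_{Bj}}{W_{Aj}}\Big).
$$

In parts (i) and (ii), condition on $\mathcal D$ and on those $g_{ic}$ for which $i\in A$ and cell $c$ contains a failure from $A$. This fixes $\hat\beta$ and leaves the other $g_{ic}$ i.i.d. standard normal.

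(i) *Isolated failures in $B$.* None of the vectors in their cells has been conditioned on. By Lemma 3.1 and $\hat\theta\to\theta^*$, the $j$th term changes by

$$
\hat b^Tg_{(j),c(j)}-\|\hat b\|^2/2+o_P(1),
$$

uniformly in $j$. The linear terms sum to $O_P(\sqrt n)$. The total change is $-N_B\|\hat b\|^2/2+o_P(n)$.

(ii) *Isolated failures in $A$.* By definition,

$$
\pi_j(\hat\beta)W_{Aj}(\hat\beta)=e^{\|\hat b\|^2/2+\psi_j(\hat\beta)}\sum_{i\in\mathcal R'_j}e^{\hat\theta^TS_i}.
$$

Lemma 3.1 applies to $W_{Bj}(\hat\beta)$. Together with (F1), it gives, uniformly in $j$,

$$
\frac{W_{Bj}(\hat\beta)}{W_{Aj}(\hat\beta)}=\frac{\pi_j(\hat\beta)e^{-\psi_j(\hat\beta)+o_P(1)}}{K-1},\qquad
\frac{W_{Bj}(\beta^*)}{W_{Aj}(\beta^*)}=\frac{1+o_P(1)}{K-1}.
$$

The function $\log\{1+\pi e^{-\psi}/(K-1)\}$ differs from its value at $(\pi,\psi)=(\bar a,0)$ by at most $|\psi|+|\pi-\bar a|$. By (10), the total change is

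$$
N_A\log\frac K{K-1+\bar a}+o_P(n).
$$

(iii) *The remaining failures.* Their contribution is bounded in absolute value by

$$
CD\log n+C\sup_{b\in\mathcal B}\sum_{c:k_c\ge2}k_c\max_i|b^Tg_{ic}|.
$$

There are at most $(2n)^D$ ways to choose a subject and a sign in each of these cells. Conditionally on $\mathcal D$, apply (9) to each choice, with $f$ the identity, weights $\pm k_c$ and $x^2=4D\log(2n)$. The bound becomes $O_P\{(nD)^{1/2}\log n+D\log n\}$, which is $o_P(n)$ by (2).

Summed over the folds, $N_B$ and $N_A$ total $dn+o_P(n)$ and $(K-1)dn+o_P(n)$, respectively. Theorem 4.1 supplies the limit of $\|\hat b\|^2$. ∎

**Condition 4.** The grid satisfies $1\notin\mathcal A$, $\max\mathcal A>1$ and $a_0:=\min\mathcal A<(1-1/K)^{1/2}$.

The grid may contain the level $a_1$ of Theorem 2.1, at which the strong oracle property holds.

**Theorem 4.3 (LASSO).** *Assume Conditions 1–4.*

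*(i) If $\rho>2\Lambda_K(a_0)$, then w.h.p. $\hat a>1$, and $\|\hat\beta^{\rm cv}-\beta^*\|\to0$ in probability.*

*(ii) If $\rho<2\Lambda_K(a_0)$, then w.h.p. $\hat a=a_0$, and*

$$
\|\hat\beta^{\rm cv}-\beta^*\|^2=(1+o_P(1))\Big\{\frac{\log n}{\log(p/n)}+\frac{\|\theta^*\|^2}{\log^2n}\Big\},\qquad
\|\hat\beta^{\rm cv}\|_0\ge(1-o_P(1))\,dn\log n.
$$

*(iii) For every $\rho$, the held-out criterion $\sum_k\ell_{B_k}(\hat\beta_{A_k}(a\lambda_n))$ is w.h.p. maximized over $\mathcal A$ at some $a>1$. The corresponding fit to the whole sample has squared error $o_P(\rho_n)$.*

*Proof.* Since $\Lambda_K$ is strictly decreasing, the assertions about $\hat a$ follow from Theorem 4.2. For the whole sample, the level $a\lambda_n$ corresponds in (1) to the multiplier $a(1-1/K)^{-1/2}$. This exceeds one if $a>1$, and is less than one if $a=a_0$. Theorem 4.1 now gives (i) and (ii).

For (iii), use Lemma 3.2 and Theorem 4.1. The held-out criterion falls short of $\sum_k\ell_{B_k}(\beta^*)$ by $o_P(n\rho_n)$ when $a>1$. When $a<1$, it falls short w.h.p. by at least $cn\rho_n$. ∎

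For $p=n^\gamma$, the threshold between consistency and inconsistency is

$$
\gamma^*=1+\frac1{2(K-1)\log\{K/(K-1+a_0)\}}.
$$

As $a_0\downarrow0$, it tends to about $1.560$ for five folds and $1.527$ for ten. For instance, if $p=n^2$ and $a_0\le1/5$, then $\|\hat\beta^{\rm cv}-\beta^*\|\to1$ for every $K\ge2$.

NP-dimensionality always falls under (ii). If $\log p\asymp n^\alpha$ with $0<\alpha<1/2$, the error is asymptotic to $\|\theta^*\|/\log n$. A deterministic penalty attains $n^{-(1-\alpha)/2}$.

A folded concave penalty need not help. Let $p_\lambda$ be the SCAD penalty with shape parameter $\nu>2$, so that $p_\lambda(0)=0$ and $p_\lambda'(x)=\min\{\lambda,(\nu\lambda-x)_+/(\nu-1)\}$ for $x>0$. Since the oracle theory for SCAD concerns local maximizers, we give the estimator a neighborhood of the truth. The *localized SCAD estimator* maximizes

$$
\ell_A(\beta)-m\sum_kp_\lambda(|\beta_k|)\quad\text{over }\ \Theta\times\{\|b\|\le1\}.
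$$

Ties are resolved by a measurable rule that depends only on this objective.

**Theorem 4.4 (SCAD).** *Assume Conditions 1–4, $\rho=0$ and $a_0d(\nu-1)>1$. Then Theorem 4.2 for $a\in\mathcal A$ and Theorem 4.3(ii) hold for the localized SCAD estimator. W.h.p. the resulting $\hat\beta^{\rm cv}$ is a local maximizer of the unconstrained objective.*

*Proof.* Write $p_\lambda(|x|)=\lambda|x|-q(x)$. The function $q$ vanishes on $[-\lambda,\lambda]$, and $q'$ is $(\nu-1)^{-1}$-Lipschitz. For large $n$ the penalty is constant on $\Theta$. This only removes an $O(\mu)$ term from the proof of Lemma 2.1.

In (4), $F_2(b)$ is replaced by $F_2(b)-m\sum_kq(b_k)$. This is strongly convex with modulus $U-m/(\nu-1)\ge cn$.

W.h.p. $\|\zeta\|_\infty\le\|u\|(2\log p)^{1/2}$. Since $\rho=0$, we have $L\sim\log p$, and therefore $\|\zeta\|_\infty\le(1+o_P(1))\mu$. Consequently $\|b^\circ\|_\infty$ and $\|\tilde b\|_\infty$ are $o_P(\lambda)$. So $b^\circ$ remains the minimizer, and (11) still holds.

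On $\mathcal L\cap\mathcal C$, we have $\mu\|b\|_1\le F(\tilde\beta)+m\|b\|^2\le Cn\log n$. Hence (15) holds, and it places the maximizer over $\mathcal C$ in the interior of $\mathcal C$. The remaining arguments are unchanged. ∎

## 5. Infrequently updated covariates

With fixed covariates, a weight inflated at a subject's failure time is also present at the earlier validation failures, where it lowers the criterion. The next theorem quantifies this without assuming Cox's model.

For a fold $B$ with complement $A$, define

$$
G_B=N_B\log\frac1K+N_A\log\Big(1-\frac1K\Big),\qquad
\omega(\beta)=\sup_{0<t\le1}\max_{i,i'\in B}\beta^T\{X_i(t)-X_{i'}(t)\}.
$$

The number $G_B$ does not depend on $\beta$. The oscillation $\omega$ involves only the validation subjects, so the fitted values of the training subjects are unrestricted.

**Theorem 5.1.** *Suppose that the subjects are i.i.d., that the observed failure times in $(0,1]$ have no ties, and that each covariate path is constant on each of the $M$ cells. There is a constant $C_K$, depending only on $K$, such that with probability at least $1-2n^{-2}$, simultaneously for all $\beta$,*

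$$
\ell(\beta)-\ell_A(\beta)\le\ell_B(\beta)+G_B+C_Kn^{1/3}\{(M+e^{\omega(\beta)}\log n)\log n\}^{2/3}.
$$

The exponents are those familiar from estimation under a total variation bound [Mammen and van de Geer (1997)].

*Proof.* Put $I_j=1\{(j)\in B\}$ and $q_j=W_{Bj}/(W_{Aj}+W_{Bj})$. Let $f_j=q_j-1/K$ and $\xi_j=I_j-1/K$. Direct calculation gives

$$
\ell-\ell_A-\ell_B-G_B=\sum_j\log\Big(1+\frac{K^2}{K-1}f_j\xi_j\Big)
\le\sum_j\Big(\frac{K^2}{K-1}f_j\xi_j-\frac{f_j^2}{2K^2}\Big). \tag{16}
$$

Here we used $\log(1+x)\le x-x^2/(2K^2)$ for $-1<x\le K-1$.

We first bound the total variation of $(q_j)$. Within a cell the individual weights are fixed, and we pass from one risk set to the next by removing subjects one at a time. Removing a member of $A$ cannot lower $q$. Let $W=W_A+W_B$ be the current total weight. Removing a member of $B$ of weight $w$, when $k$ members of $B$ are present, lowers $q$ by

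$$
\frac{wW_A}{W(W-w)}\le\frac w{W_B}\le\frac{e^{\omega(\beta)}}k.
$$

Each value of $k$ occurs at most once. At most $M-1$ consecutive pairs of failures lie in different cells, and each such pair lowers $q$ by at most one. Since $0\le q_j\le1$, the total variation is at most

$$
V=2M+2e^{\omega(\beta)}(1+\log n).
$$

By exchangeability, given the number of failures, the $I_j$ are a sample without replacement from $n$ labels, of which $n/K$ equal one. Hoeffding's (1963) inequality applies to such samples. With probability at least $1-2n^{-2}$, every interval $I$ of indices therefore satisfies

$$
\Big|\sum_{j\in I}\xi_j\Big|\le(2|I|\log n)^{1/2}.
$$

This event does not involve $\beta$.

Cut the indices into at most $n/h+1$ intervals of length at most $h$. On one such interval $I$, let $\bar f$ and $V_I$ be the mean and the total variation of $f_j$. Summation by parts gives

$$
\sum_If_j\xi_j\le|\bar f|(2|I|\log n)^{1/2}+2V_I(2h\log n)^{1/2}.
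$$

Also $\sum_If_j^2\ge|I|\bar f^2$. Maximizing over $\bar f$ and summing over the intervals bounds (16) by

$$
C_K\{(n/h+1)\log n+V(h\log n)^{1/2}\}.
$$

If $V\le n(\log n)^{1/2}$, take $h=\lceil\{n(\log n)^{1/2}/V\}^{2/3}\rceil$. Otherwise use the trivial bound $n\log K$ for the left side of (16). ∎

**Theorem 5.2 (Consistency).** *Assume Conditions 1 and 2, $M=o(n/\log n)$ and $\max\mathcal A\ge a_1$. For every $\epsilon\in(0,2/3)$, the selected LASSO training fits satisfy*

$$
\max_k\|\hat\beta_{A_k}(\hat a\lambda_n)-\beta^*\|^2=O_P(\eta_n),\qquad
\eta_n=\frac{\log p}n+\Big(\frac{M\log n}n\Big)^{2/3}+n^{-2/3+\epsilon}.
$$

*Proof.* For a fold $B$ with complement $A$, put

$$
\Xi(\beta)=\ell(\beta)-\ell_A(\beta)-\ell_B(\beta^*)-G_B.
$$

(i) *A lower bound at $a=\max\mathcal A$.* Given the past and the occurrence of a failure at $t_j$, the failing subject belongs to $B$ with probability $q_j^*=q_j(\beta^*)$. The partial products of

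$$
e^{-\Xi(\beta^*)}=\prod_j\Big(\frac{1/K}{q_j^*}\Big)^{I_j}\Big(\frac{1-1/K}{1-q_j^*}\Big)^{1-I_j}
$$

thus form a nonnegative supermartingale, and $\Xi(\beta^*)\ge-O_P(1)$. By Theorem 2.1 and (F2), replacing $\beta^*$ by $\hat\beta_A(a\lambda_n)$ changes both $\ell$ and $\ell_A$ by $O_P(\log p)$. Hence $\Xi(\hat\beta_A(a\lambda_n))\ge-O_P(\log p)$.

(ii) *An upper bound at every grid point.* Let $\hat\beta=\hat\beta_A(a\lambda_n)$ and $x=\|\hat\beta-\beta^*\|$.

If $x\ge1$, apply Lemma 3.2 to $\beta^*+(\hat\beta-\beta^*)/x$. Concavity then gives $\ell_B(\hat\beta)-\ell_B(\beta^*)\le-cnx$. The left side of (16) is at most $n\log K$, so w.h.p. $\Xi(\hat\beta)\le-n$ whenever $x$ exceeds a constant $R$.

If $x\le R$, then $\omega(\hat\beta)=O_P((\log n)^{1/2})$, because $\hat\beta$ is independent of the at most $n^2$ vectors $g_{ic}$ with $i\in B$. Theorem 5.1 and Lemma 3.2 now apply. In both cases,

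$$
\Xi(\hat\beta)\le-cn\min(x^2,1)+O_P(n\eta_n).
$$

Sum over the folds, and compare the criterion at $\hat a$ with its value at $\max\mathcal A$. This gives

$$
\sum_k\min\{\|\hat\beta_{A_k}(\hat a\lambda_n)-\beta^*\|^2,1\}=O_P(\eta_n).
$$

Since $\eta_n\to0$, the result follows. ∎

Take $p=n^\gamma$ with $\gamma>\gamma^*$, and a grid that satisfies Condition 4 and reaches $a_1$. The selected training fits are consistent for $M\ll n/\log n$ and inconsistent for $M\gg n\log^2n$. Up to logarithms, the transition occurs at one update per observed failure.

## 6. Discussion

The strong oracle property and the convergence rates of penalized Cox regression do not extend in general to the standard cross-validated choice of penalty. They fail even with fixed sparsity, fixed signal strength and irrelevant covariates independent of everything else. The cause is the reuse of training subjects in the risk sets, since the held-out partial likelihood avoids the undersmoothed fits on the same grid. The restriction to fewer than $n$ variables imposed by Bradic, Fan and Jiang (2011) also removes these fits, by Theorem 4.1. Their lymphoma data have fixed covariates, so our example does not explain the model sizes they observed.

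The results concern a fixed number of folds and a fixed finite grid. The value of $\gamma^*$ is derived for independent Gaussian updates. We have not treated the boundary $\gamma=\gamma^*$ or values of $M$ between $n/\log n$ and $n\log n\log p$. Theorem 5.2 covers the training fits and not the refit to the whole sample, and we do not claim that its rate is optimal.
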